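# THE EXACT CHAIN RULE FOR NORMAL SECOND-ORDER SUBDIFFERENTIALS CHARACTERIZES SEPARABLE BANACH SPACES NOT CONTAINING $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a composition whose smooth inner mapping has a surjective partial derivative $A\colon X\to Z$. The chain rule for its normal partial second-order subdifferential is known to hold as an inclusion, and as an equality if the range of $A^*$ is weak\* extensible. We ask on which spaces the equality is true. For separable $X$, it holds for all such compositions if and only if $X$ does not contain $\ell_1$. The same is true for arbitrary $X$ and outer functions with separable domains. The inclusion can be strict, with a convex Lipschitz outer function, on every space containing $\ell_1$ and also on a certain weakly compactly generated Asplund space. In contrast, $\mathcal C^{1,1}$ outer functions give equality on all weakly compactly generated Asplund spaces. Finally, if $Z$ is separable or does not contain $\ell_1$, then weak\* extensibility is necessary for equality to hold for all outer functions.

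**Key words.** variational analysis, second-order subdifferentials, chain rules, weak\* extensibility, Asplund spaces, spaces not containing $\ell_1$

**AMS subject classifications.** 49J52, 49J53, 46B20, 46B26

## 1 Introduction

This paper concerns the *calculus of second-order subdifferentials* in Banach spaces. These constructions were introduced by Mordukhovich [11] as coderivatives of first-order subdifferential mappings. Their applications to constrained optimization rely on chain rules, and *exact* (equality type) rules are needed when the aim is to characterize stability. In infinite dimensions there are two constructions, the *mixed* and the *normal* one, and their calculi differ already under the strongest qualification condition.

The setting is the following.

**(H)** The mapping $g\colon X\times Y\to Z$ is $\mathcal C^1$ around $(\bar x,\bar y)$, its derivative $\nabla_xg$ is strictly differentiable there, and $A:=\nabla_xg(\bar x,\bar y)$ is surjective. Furthermore, $\varphi\colon Z\to\overline{\mathbb R}$, $\bar z:=g(\bar x,\bar y)$, $\bar p\in\partial\varphi(\bar z)$, and $\bar u:=A^*\bar p$.

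Let $L$ be the derivative of $(x,y)\mapsto\nabla_xg(x,y)^*\bar p$ at $(\bar x,\bar y)$. Mordukhovich, Nam and Nhi [14, Theorem 3.2] proved that under (H)

$$\partial^2_{N,x}(\varphi\circ g)(\bar x,\bar y,\bar u)(w)\subset L^*w+\nabla g(\bar x,\bar y)^*\partial^2_N\varphi(\bar z,\bar p)(A^{**}w),\qquad w\in X^{**}.\tag{1.1}$$

The nonparametric case goes back to [12, 16] and [13, Theorem 1.127]. We call (1.1) *exact* if it is an equality for every $w$. Its mixed counterpart is always exact. Exactness of (1.1) itself is known when $A^*Z^*$ is *weak\* extensible* in $X^*$, a notion due to Mordukhovich and Wang [16]. For this reason Theorems 3.6, 4.2 and 4.3 of [14] assume weak\* sequential compactness of bidual balls, even in Asplund spaces.

Weak\* extensibility has since been studied for its own sake [2, 10, 18]. For instance, by [10] a subspace has this property if the corresponding quotient is weak Asplund or weakly Lindelöf determined. For (1.1), such results give only sufficient conditions. The exact rules of [6, 15] are finite-dimensional, and the strict inclusion in [15, Example 3.5] is caused by a lack of surjectivity. We know of no earlier example in which (1.1) is strict under (H). A nonextensible subspace does not by itself provide one, since the obstruction must be carried by the graph of a subdifferential.

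Our *main goal* is to find out *on which Banach spaces* (1.1) *is exact*. We obtain three results.

1. A Banach space $X$ does not contain $\ell_1$ if and only if (1.1) is exact whenever (H) holds and $\operatorname{dom}\varphi$ is separable. The last restriction is void for separable $X$. On every space containing $\ell_1$, including $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$, exactness fails for a linear $g$ and a convex Lipschitz $\varphi$.
2. Separability cannot be dropped: exactness also fails for a convex Lipschitz $\varphi$ with $X$ a weakly compactly generated (WCG) Asplund space. For $\varphi\in\mathcal C^{1,1}$, however, it holds on every WCG Asplund space, with no extensibility assumption.
3. If $Z$ is separable or does not contain $\ell_1$, then (1.1) is exact for all $\varphi$ if and only if $A^*Z^*$ is weak\* extensible.

Section 2 contains the definitions and an exact chain rule valid in all Banach spaces. Sections 3, 4 and 5 prove the three results in turn. Section 3 also removes assumptions from the chain rule of [14] under reduction and nondegeneracy. Section 6 lists the remaining questions.

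Notation follows [13]. All spaces are real Banach spaces, $\mathbb B$ is the closed unit ball, $\overline{\mathbb R}:=(-\infty,\infty]$, and $\delta_\Omega$ is the indicator function of $\Omega$. To contain $\ell_1$ means to contain an isomorphic copy of it. Throughout, $t_k:=4^{-k}$ and $I_k:=(t_k/2,2t_k)$ for $k\in\mathbb N$. These intervals are pairwise disjoint.

## 2 Basic Constructions and Preliminary Results

The set of *$\varepsilon$-normals* to $\Omega$ at $\omega\in\Omega$ is

$$\widehat N_\varepsilon(\omega;\Omega):=\Big\{\omega^*\ \Big|\ \limsup_{\Omega\ni\omega'\to\omega}\frac{\langle\omega^*,\omega'-\omega\rangle}{\|\omega'-\omega\|}\le\varepsilon\Big\},$$

and $0$-normals are called *regular*. We say that a bounded sequence $(\omega_k^*)$ is *asymptotically normal* to $\Omega$ at $\bar\omega$ if $\omega_k^*\in\widehat N_{\varepsilon_k}(\omega_k;\Omega)$ for some $\varepsilon_k\to0$ and $\omega_k\to\bar\omega$. Adding a norm null sequence preserves this property.

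A functional $p$ is an *$\varepsilon$-subgradient* of $\varphi$ at $z$, written $p\in\widehat\partial_\varepsilon\varphi(z)$, if

$$\liminf_{z'\to z}\frac{\varphi(z')-\varphi(z)-\langle p,z'-z\rangle}{\|z'-z\|}\ge-\varepsilon.$$

The *basic subdifferential* $\partial\varphi(z)$ consists of the weak\* limits of sequences $p_k\in\widehat\partial_{\varepsilon_k}\varphi(z_k)$ with $\varepsilon_k\to0$, $z_k\to z$ and $\varphi(z_k)\to\varphi(z)$ [13, Theorem 1.89]. For convex $\varphi$ it is the subdifferential of convex analysis.

Given $q\in Z^{**}$, we have $z^*\in\partial^2_N\varphi(\bar z,\bar p)(q)$ if there is a sequence $(z_k^*,-q_k)$, asymptotically normal to $\operatorname{gph}\partial\varphi$ at $(\bar z,\bar p)$, such that $z_k^*\xrightarrow{w^*}z^*$ and $q_k\xrightarrow{w^*}q$. Requiring $\|q_k-q\|\to0$ gives the mixed construction $\partial^2_M\varphi$. The partial constructions $\partial^2_{N,x}$ and $\partial^2_{M,x}$ are defined in the same way from the graph of the partial subdifferential, a subset of $X\times Y\times X^*$. We need an intermediate notion.

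**Definition 2.1 (lifted second-order subdifferential).** *Let $A\colon X\to Z$ be a bounded linear surjection. A sequence $(r_k)$ in $Z^{**}$ is* LIFTABLE *if $r_k=A^{**}w_k$ for a weak\* null sequence $(w_k)$ in $X^{**}$. The set $\partial^2_A\varphi(\bar z,\bar p)(q)$ is defined like $\partial^2_N\varphi(\bar z,\bar p)(q)$, with the additional requirement that $(q_k-q)$ be liftable.*

Norm null sequences are liftable by the open mapping theorem, so $\partial^2_M\varphi\subset\partial^2_A\varphi\subset\partial^2_N\varphi$. In these terms, $A^*Z^*$ is *weak\* extensible* in $X^*$ [13, Definition 1.122] precisely when every weak\* null sequence in $Z^{**}$ has a liftable subsequence.

The next proposition follows the argument behind [13, Theorem 1.127] while keeping track of the liftings.

**Proposition 2.2 (exact chain rule via liftings).** *Under* (H), *inclusion* (1.1) *becomes an equality when $\partial^2_N\varphi$ is replaced by $\partial^2_A\varphi$. Hence* (1.1) *is exact if and only if $\partial^2_A\varphi(\bar z,\bar p)=\partial^2_N\varphi(\bar z,\bar p)$.*

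**Proof.** Write $v=(x,y)$ and put
$$G:=\{(v,p)\mid p\in\partial\varphi(g(v))\},\qquad \Phi(v,p):=(v,\nabla_xg(v)^*p).$$
For $v$ near $\bar v$ we have $\partial_x(\varphi\circ g)(v)=\nabla_xg(v)^*\partial\varphi(g(v))$ by [13, Proposition 1.112], and the operators $\nabla_xg(v)^*$ are uniformly bounded below. The mapping $\Phi$ is strictly differentiable at $(\bar v,\bar p)$ with derivative $(d,\pi)\mapsto(d,Ld+A^*\pi)$. It is therefore a bi-Lipschitz bijection between neighborhoods of $(\bar v,\bar p)$ in $G$ and of $(\bar v,\bar u)$ in $\operatorname{gph}\partial_x(\varphi\circ g)$. Thus a bounded sequence $(v_k^*,-w_k)$ is asymptotically normal to the latter graph if and only if $(v_k^*-L^*w_k,-A^{**}w_k)$ is asymptotically normal to $G$.

We claim that $(v_k^*,-q_k)$ is asymptotically normal to $G$ if and only if $v_k^*=\nabla g(\bar v)^*z_k^*+o(1)$ with $(z_k^*,-q_k)$ asymptotically normal to $\operatorname{gph}\partial\varphi$. Sufficiency follows from the strict differentiability of $g$.

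For necessity, let $(v_k,p_k)$ be the base points. The Lyusternik–Graves theorem gives $\operatorname{dist}(v;g^{-1}(z))\le\kappa\|g(v)-z\|$ near $(\bar v,\bar z)$. Also, $g-\nabla g(\bar v)$ is $\delta_k$-Lipschitz near $v_k$ for some $\delta_k\downarrow0$. So for a unit vector $d\in\ker\nabla g(\bar v)$ and small $s>0$, the point $v_k+sd$ is within $\kappa\delta_ks$ of $g^{-1}(g(v_k))$. Hence the restrictions of $v_k^*$ to $\ker\nabla g(\bar v)$ tend to zero in norm, and $v_k^*=\nabla g(\bar v)^*z_k^*+o(1)$ with $(z_k^*)$ bounded. Every $z$ near $g(v_k)$ equals $g(v)$ for some $v$ with $\|v-v_k\|\le2\kappa\|z-g(v_k)\|$. Using these $v$ in the definition of $\varepsilon$-normals proves the claim.

It remains to note that $L^*$ is weak\* continuous, and that $(\nabla g(\bar v)^*z_k^*)$ converges weak\* if and only if $(z_k^*)$ does. The last assertion holds because $\nabla g(\bar v)^*$ is injective and $A^{**}$ is surjective. $\triangle$

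Any convex counterexample can be converted into a Lipschitz one, and into one for normal cone mappings.

**Proposition 2.3 (transfer of convex counterexamples).** *Let $\varphi$ be l.s.c. and convex with $\min\varphi=\varphi(0)=0$, and suppose that $\partial^2_A\varphi(0,0)\ne\partial^2_N\varphi(0,0)$. Then the same is true for a convex Lipschitz function on $Z$. It is also true for $\delta_{\operatorname{epi}\varphi}$ at $((0,0),(0,-1))$, with $A\times\mathrm{Id}_{\mathbb R}$ in place of $A$.*

**Proof.** The infimal convolution of $\varphi$ with the norm is convex and Lipschitz, with conjugate $\varphi^*+\delta_{\mathbb B}$. Its subdifferential graph therefore agrees with that of $\varphi$ where $\|p\|<1$.

The graph of $\partial\delta_{\operatorname{epi}\varphi}$ is locally the image of $\operatorname{gph}\partial\varphi\times\mathbb R$ under $(z,p,\lambda)\mapsto(z,\varphi(z),\lambda p,-\lambda)$. On $\operatorname{gph}\partial\varphi$ we have $|\varphi(z)-\varphi(z')|\le\max\{\|p\|,\|p'\|\}\|z-z'\|$. So this mapping differs from $(z,0,p,-\lambda)$ by one whose Lipschitz constant tends to zero near $(0,0,1)$. Consequently, a bounded sequence $((z_k^*,\alpha_k),-(q_k,\beta_k))$ is asymptotically normal to the new graph if and only if $\beta_k\to0$ and $(z_k^*,-q_k)$ is asymptotically normal to $\operatorname{gph}\partial\varphi$. $\triangle$

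We use the following results on Banach spaces.

- **(F1)** If $X$ is separable and does not contain $\ell_1$, then every bounded sequence in $X^{**}$ has a weak\* convergent subsequence (Odell and Rosenthal; see [8, Theorem 2.e.7]).
- **(F2)** Let $\mu$ be $\sigma$-finite. If $(x_k)$ converges weakly in $L^\infty(\mu)$ and $(w_k)$ is weak\* null in $L^\infty(\mu)^*$, then $\langle w_k,x_k\rangle\to0$. This combines the Grothendieck and Dunford–Pettis properties [4].
- **(F3)** The dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors (Josefson and Nissenzweig; see [4]).
- **(F4)** Suppose that $Z$ does not contain $\ell_1$, and let $q\in Z^{**}$ and $\varepsilon>0$. Then every nonempty bounded subset of $Z^*$ has a nonempty weak\* open slice on which the oscillation of $q$ is less than $\varepsilon$ (Saab and Saab [17]).

Standard facts on Asplund and WCG spaces can be found in [5], and those on convex functions in [19].

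## 3 Exact Chain Rules and the Space $\ell_1$

We first show that convex functions detect every failure to lift weakly null sequences of $Z$.

**Theorem 3.1 (convex functions from nonliftable sequences).** *Let $A\colon X\to Z$ be a bounded linear surjection. Suppose that some weakly null sequence $(q_k)$ in $Z$ has no liftable subsequence. Then there is an l.s.c. convex function $\varphi$ with separable domain such that $\min\varphi=\varphi(0)=0$ and $\partial^2_A\varphi(0,0)\ne\partial^2_N\varphi(0,0)$.*

**Proof.** We may assume that $\|q_k\|\le1$. Take unit vectors $e\in Z$ and $e^*\in Z^*$ with $\langle e^*,e\rangle=1$, and put $a_k:=e+q_k$ and $s_k:=t_k\langle e^*,a_k\rangle$. Choose $\chi_k\in\mathcal C_c^\infty(I_k)$ and $\eta_k\in\mathcal C_c^\infty(\mathbb R)$ with
$$0\le\chi_k\le1=\chi_k(t_k),\qquad -t_k/2\le\eta_k''\le1=\eta_k''(0).$$
Such an $\eta_k$ is obtained by twice integrating a suitable even function with zero mean. Define
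$$\beta_k(t,s):=\rho_k^2\chi_k(t)\,\eta_k\big((s-s_k)/\rho_k\big),\qquad \mu_k:=(\partial^2\beta_k/\partial s^2)_+.$$
For sufficiently small $\rho_k>0$ we have

$$|\beta_k|+\|\nabla\beta_k\|\le t_k^2,\qquad\|\nabla^2\beta_k-\operatorname{diag}(0,\mu_k)\|\le t_k,\qquad0\le\mu_k\le1=\mu_k(t_k,s_k).\tag{3.1}$$

Consider on $Z^*$ the function

$$f(p):=\tfrac12\langle p,e\rangle^2+\sum_{k}\Big[\tfrac{t_k}{2}\langle p,a_k\rangle^2+\beta_k\big(\langle p,e\rangle,\langle p,a_k\rangle\big)\Big].$$

Put $T:=e\otimes e+\sum_kt_k\,a_k\otimes a_k\colon Z^*\to Z$. This operator sends weak\* convergent sequences to norm convergent ones. At each $p$ at most one $\beta_k$ contributes, and its contributions to $f$ and $\nabla f$ are $O(\langle p,e\rangle^2)$. Hence $f$ is twice Fréchet differentiable, $\nabla f$ takes values in $Z$, and

$$\nabla^2f(p)=\begin{cases}T+\mu_k\,a_k\otimes a_k+R(p),\quad\|R(p)\|\le5t_k,&\text{if }\langle p,e\rangle\in I_k,\\ T&\text{if }\langle p,e\rangle\notin\bigcup_kI_k,\end{cases}\tag{3.2}$$

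where $\mu_k$ is evaluated at $(\langle p,e\rangle,\langle p,a_k\rangle)$. By (3.1),
$$\langle d,R(p)d\rangle\ge-t_k\big(\langle d,e\rangle^2+\langle d,a_k\rangle^2\big)\ge-\langle d,Td\rangle,$$
so $f$ is convex. Since its gradients lie in $Z$, it is weak\* l.s.c.

Let $\varphi$ be the conjugate of $f$ on $Z$. Then $\min\varphi=\varphi(0)=0$, the domain of $\varphi$ lies in the closed span of $e$ and the $q_k$, and
$$\operatorname{gph}\partial\varphi=\{(\nabla f(p),p)\mid p\in Z^*\}.$$
The Hessians (3.2) are symmetric and uniformly bounded. Therefore a bounded sequence $(z_i^*,-r_i)$ is asymptotically normal to this graph at the origin if and only if $\|r_i-\nabla^2f(p_i)z_i^*\|\to0$ for some $p_i\to0$.

The vectors $\nabla^2f(t_ke^*)e^*=Te^*+\langle e^*,a_k\rangle a_k+o(1)$ converge weakly to $\bar q:=Te^*+e$. Thus $e^*\in\partial^2_N\varphi(0,0)(\bar q)$.

Suppose that $e^*\in\partial^2_A\varphi(0,0)(\bar q)$, and let $(z_i^*,-\bar q-A^{**}w_i)$ be a corresponding sequence. Since $Tz_i^*\to Te^*$ in norm, (3.2) gives
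$$e+A^{**}w_i=c_i(e+q_{k_i})+o(1)$$
with $(c_i)$ bounded and $k_i\to\infty$. Evaluating at $e^*$ shows that $c_i\to1$. Hence $q_{k_i}=A^{**}w_i+o(1)$ is a liftable sequence, which is a contradiction. $\triangle$

The positive part rests on a bidual analogue of Lohman's lifting lemma [9].

**Lemma 3.2 (lifting from separable subspaces).** *Let $A\colon X\to Z$ be a bounded linear surjection, where $X$ does not contain $\ell_1$. If $Z_0\subset Z$ is a closed separable subspace, then every weak\* null sequence in $Z_0^{\perp\perp}$ has a liftable subsequence.*

**Proof.** Choose bounded preimages of a sequence dense in the unit ball of $Z_0$, and let $X_0$ be their closed span. Then $AX_0=Z_0$, so the given sequence has bounded preimages $w_k\in X_0^{\perp\perp}=X_0^{**}$. By (F1), a subsequence converges weak\* to some $w$. Since $A^{**}w=0$, the differences $w_k-w$ provide the lifting. $\triangle$

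We can now prove the first main result.

**Theorem 3.3 (characterization of spaces not containing $\ell_1$).** *The following are equivalent for a Banach space $X$.*

**(a)** *$X$ does not contain $\ell_1$.*

**(b)** *Inclusion* (1.1) *is exact for all data satisfying* (H) *with $\operatorname{dom}\varphi$ separable.*

**(c)** *Inclusion* (1.1) *is exact for all quotient mappings $g=A$ of $X$ and all l.s.c. convex $\varphi$ with separable domain.*

*If $X$ contains $\ell_1$, then exactness also fails, with $g$ linear and surjective, for a convex Lipschitz function and for the indicator of a closed convex set. If $X$ is separable, the restrictions on $\operatorname{dom}\varphi$ can be omitted.*

**Proof.** Assume (a), and let $Z_0\supset\operatorname{dom}\varphi$ be a closed separable subspace. Then $\partial\varphi(z)+Z_0^\perp=\partial\varphi(z)$ for all $z$. So every $\varepsilon$-normal $(z^*,-q)$ to $\operatorname{gph}\partial\varphi$ satisfies
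$$\operatorname{dist}(q;Z_0^{\perp\perp})=\|q|_{Z_0^\perp}\|\le\varepsilon.$$
In the definition of $\partial^2_N\varphi$ we may therefore take $q_k\in Z_0^{\perp\perp}$, and then also $q\in Z_0^{\perp\perp}$. Lemma 3.2 and Proposition 2.2 give (b). Clearly (b) implies (c).

Now let $X_0\subset X$ be isomorphic to $\ell_1$, and take a bounded linear surjection $Q\colon X_0\to\ell_2$. Put $N:=\ker Q$ and let $A\colon X\to X/N$ be the quotient mapping. Choose $x_k\in X_0$ such that $Qx_k$ is the $k$th unit vector $e_k$. Since $X_0/N$ is isomorphic to $\ell_2$, the sequence $q_k:=Ax_k$ is weakly null.

If $A^{**}w_k=q_k$, then $w_k\in x_k+N^{\perp\perp}\subset X_0^{**}$ and $\langle w_k,Q^*e_k\rangle=1$. The sequence $(Q^*e_k)$ is weakly null in $X_0^*\cong\ell_\infty$. By (F2), no subsequence of $(w_k)$ is weak\* null in $X_0^{**}$, and by the Hahn–Banach theorem none is weak\* null in $X^{**}$. Theorem 3.1 now shows that (c) fails.

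The additional counterexamples come from Proposition 2.3. For the indicator function, write $X=X_1\times\mathbb R$ and note that $X_1$ contains $\ell_1$. Finally, if $X$ is separable, then so is $Z$. $\triangle$

For reflexive $Z$ we obtain a criterion for each individual operator.

**Corollary 3.4 (reflexive intermediate spaces).** *Let $g$ be as in* (H), *with $Z$ reflexive.*

**(i)** *Inclusion* (1.1) *is exact for all convex Lipschitz $\varphi$ and all $\bar p\in\partial\varphi(\bar z)$ if and only if $A^*Z^*$ is weak\* extensible.*

**(ii)** *Let $X=L^1(\mu)$ with $\mu$ $\sigma$-finite. Then $\partial^2_{N,x}(\varphi\circ g)=\partial^2_{M,x}(\varphi\circ g)$ at $(\bar x,\bar y,\bar u)$ for every $\varphi$. If $\dim Z=\infty$, then* (1.1) *is strict for some convex Lipschitz $\varphi$.*

**Proof.** Assertion (i) follows from Theorem 3.1 and Propositions 2.2 and 2.3 after a translation. In (ii), the set $A^*\mathbb B$ is weakly compact, so (F2) shows that liftable sequences are norm null. Thus $\partial^2_A\varphi=\partial^2_M\varphi$, and we compare Proposition 2.2 with the exact mixed rule [14, (3.1)]. If $\dim Z=\infty$, a normalized weakly null sequence has no liftable subsequence, and (i) applies. $\triangle$

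The last result of this section improves [14, Theorem 3.6]. There the first-order representation of $\bar u$ is assumed, and even the inclusion is stated only when the unit ball of $Z^{**}$ is weak\* sequentially compact.

**Corollary 3.5 (chain rules under reduction and nondegeneracy).** *Let $g$ be $\mathcal C^2$, with $A=\nabla_xg(\bar x,\bar y)$ not necessarily surjective. Let $\varphi=\psi\circ h$ near $\bar z$, where $h\colon Z\to W$ is $\mathcal C^2$, the operator $S:=\nabla h(\bar z)$ is surjective, and $AX+\ker S=Z$. Then every $\bar u\in\partial_x(\varphi\circ g)(\bar x,\bar y)$ equals $A^*\bar p$ for a unique $\bar p\in\partial\varphi(\bar z)$, and* (1.1) *holds. It is exact if $X$ does not contain $\ell_1$ and $\operatorname{dom}\psi$ is separable.*

**Proof.** Both $S$ and $SA$ are surjective. The first-order chain rule thus gives $\bar p=S^*\bar v$, where $\bar v\in\partial\psi(h(\bar z))$ is the unique solution of $(SA)^*\bar v=\bar u$.

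Apply Proposition 2.2 to $\psi\circ(h\circ g)$ and to $\psi\circ h$. The smooth terms on the two sides of (1.1) agree by the classical chain rule. The remaining terms are the images under $\nabla(h\circ g)(\bar x,\bar y)^*$ of $\partial^2_{SA}\psi$ and $\partial^2_S\psi$, respectively, taken at $(h(\bar z),\bar v)$ in the direction $(SA)^{**}w$. Since $\partial^2_{SA}\psi\subset\partial^2_S\psi\subset\partial^2_N\psi$, we get (1.1). Under the last assumptions the three sets coincide by Theorem 3.3. $\triangle$

## 4 Second-Order Chain Rules in Asplund Spaces

Asplund spaces do not contain $\ell_1$, so Theorem 3.3 might suggest that (1.1) is always exact on them. We show that this is false even for convex functions. The space below combines an uncountable Schreier-type family with an almost disjoint family, used in the manner of Johnson and Lindenstrauss [7].

**Lemma 4.1 (a one-sided obstruction to lifting).** *There exist a WCG Asplund space $X_0$, a quotient mapping $A_0\colon X_0\to Z_0$, a weak\* closed convex cone $C\subset Z_0^*$, and a weak\* null sequence $(q_k)$ in $Z_0^{**}$ with $q_k\ge0$ on $C$, such that the sets*
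$$V_k:=\{v\in C\mid\|v\|\le3,\ \langle q_k,v\rangle=1\}$$
*have the following property. Given integers $k_1<k_2<\cdots$, points $z_l\in Z_0$, a liftable sequence $(r_l)$, and $c>0$, there are $l$ and $v\in V_{k_l}$ with $\langle v,z_l\rangle=0$ and $\langle r_l,v\rangle<c$.*

**Proof.** Call a nonempty finite set $F\subset[0,1)$ *admissible* if $|F|\operatorname{diam}F\le1$. Every infinite subset of $[0,1)$ accumulates in $[0,1]$, and so contains arbitrarily large admissible sets. Let $\mathcal M$ be the family of infinite subsets of $\mathbb N$. Let $K\subset\{0,1\}^{\mathcal M\times[0,1)}$ consist of $\emptyset$ and the sets $\{M\}\times F$ with $F$ admissible. We write these as $(M,F)$, or as $(M,\gamma)$ when $F=\{\gamma\}$.

The family $K$ is hereditary, and a set all of whose finite subsets lie in $K$ is finite. So $K$ is a compact family of finite sets, hence a scattered Eberlein compact. Therefore
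$$X_0:=\{x\in C(K)\mid x(\emptyset)=0\}$$
is WCG and Asplund, with dual $\ell_1(K\setminus\{\emptyset\})$ and bidual $\ell_\infty(K\setminus\{\emptyset\})$. Let $N\subset X_0$ be the closed span of the coordinate functions, and put $Z_0:=X_0/N$. Then
$$Z_0^*=N^\perp=\Big\{v\ \Big|\ \sum_{F\ni\gamma}v(M,F)=0\ \text{ for all }M,\gamma\Big\}.$$
Let $C$ consist of those $v\in N^\perp$ with $v(M,F)\le0$ whenever $|F|\ge2$. It is weak\* closed, because these points form an open subset of $K$.

For each $M$, let $(J_k^M)_{k\in M}$ list without repetition the half-open dyadic subintervals of $[0,1)$, and put $J_k^M:=\emptyset$ for $k\notin M$. Define $y_k(M,F):=1$ if $F$ meets $J_k^M$, and $y_k(M,F):=0$ otherwise. Put $q_k:=A_0^{**}y_k$. For $v\in C$, eliminating the values $v(M,\gamma)$ gives
$$\langle q_k,v\rangle=\sum_M\sum_{|F|\ge2}|v(M,F)|\,\big(|F\cap J_k^M|-y_k(M,F)\big)\ge0.$$

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Two distinct points share only finitely many dyadic intervals. So for each $M$ there is at most one $\gamma_M$ with $\{k\mid\gamma_M\in J_k^M\}\in\mathcal U$. The weak\* limit of $(y_k)$ along $\mathcal U$ equals $1$ at $(M,F)$ if $\gamma_M$ exists and belongs to $F$, and equals $0$ otherwise. This function annihilates $N^\perp$. As $\mathcal U$ was arbitrary, $(q_k)$ is weak\* null.

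For the last property, put $M:=\{k_l\mid l\in\mathbb N\}$. Write $z_l=A_0x_l$ and $r_l=A_0^{**}w_l$ with $(w_l)$ weak\* null. By continuity at $\emptyset$, there is a countable set $\Gamma_0\subset[0,1)$ such that $x_l(M,F)=0$ for all $l$ whenever $F\cap\Gamma_0=\emptyset$.

Each $\gamma$ lies in infinitely many of the intervals $J^M_{k_l}$. Hence there is $l$ with $\gamma\in J^M_{k_l}$ and $w_l(M,\gamma)<c/4$. One index $l$ serves infinitely many $\gamma\notin\Gamma_0$. Choose an admissible set $F$ of such points with $|F|\ge2$, and put
$$v:=\frac1{|F|-1}\Big(\sum_{\gamma\in F}\mathbf 1_{(M,\gamma)}-\mathbf 1_{(M,F)}\Big).$$
Then $v\in V_{k_l}$ and $\langle v,z_l\rangle=0$. Moreover, $\langle r_l,v\rangle\le c/2+\|w_l\|/(|F|-1)$, which is less than $c$ when $F$ is large. $\triangle$

Since the $q_k$ belong only to the bidual, the smooth construction of Theorem 3.1 is not available. We replace it by the following one.

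**Lemma 4.2 (a convex building block).** *There exist a set $\Lambda$ and an l.s.c. convex function $\psi$ on $Z_1:=\mathbb R\times c_0(\Lambda)\times Z_0$, with $\min\psi=\psi(0)=0$, having the properties below. Points of $\operatorname{gph}\partial\psi$ are written as $(\zeta,\pi)=((b,\xi,z),(t,\lambda,v))$. For $0<b\le1/2$, the integer $k(b)$ is defined by $t_{k(b)}/2<b\le2t_{k(b)}$.*

**(i)** *The graph contains $\omega_k:=((t_k,0,0),(t_k,0,0))$, and $b\le t+\langle q_k,v\rangle$ at all its points near $\omega_k$.*

**(ii)** *We have $b\ge0$ on the graph. If $b=0$, then $t$ can be decreased without leaving the graph.*

**(iii)** *Let $(\zeta,\pi)$ be a graph point with $0<b\le1/2$, and let $\bar v\in V_{k(b)}$ satisfy $\langle\bar v,z\rangle=0$. Then there is a coordinate vector $e_i^*\in\ell_1(\Lambda)$ such that, for either sign $\sigma$, the graph contains a sequence*
$$\big(\zeta+(d_n,h_n,0),\ \pi+s_n(0,\sigma e_i^*,\bar v)\big)+o(d_n)$$
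*with $0<d_n\to0$, $\|h_n\|\le d_n$, and $0\le s_n\le2d_n$.*

**Proof.** Let $(\tau_i,v_i)_{i\in\Lambda}$ list, uncountably many times, each pair $(\tau,v)$ with $0<\tau\le1/2$ and $v\in V_{k(\tau)}$. Define
$$G(\beta;t,\lambda):=\beta t-\frac{\beta^2}{2}+\sum_i|\lambda_i|(\beta-\tau_i)_+,\qquad f_0(t,\lambda):=\max_{\beta\ge0}G(\beta;t,\lambda),$$
$$\mathcal K:=\Big\{(t,\lambda,v)\in Z_1^*\ \Big|\ v-\sum_i|\lambda_i|v_i\in C\Big\},\qquad f:=f_0+\delta_{\mathcal K}.$$
The function $f_0$ is convex, nonnegative, norm continuous, and weak\* l.s.c. Since $v_i\in C$, the set $\mathcal K$ is a convex cone. It is weak\* closed, being the intersection of the sets defined in the same way by finite partial sums. Let $\psi$ be the conjugate of $f$ on $Z_1$. Then $\min\psi=\psi(0)=0$, and $\pi\in\partial\psi(\zeta)$ if and only if $\zeta\in\partial f(\pi)$.

The set $B(t,\lambda)$ of maximizers $\beta$ is compact and depends upper semicontinuously on $(t,\lambda)$. Denote its least and greatest elements by $b^-$ and $b^+$. At a graph point, the convex sum rule gives
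$$\zeta=(b,\theta,0)+\nu,\qquad(b,\theta)\in\partial f_0(t,\lambda)\subset\mathbb R\times\ell_\infty(\Lambda),$$
where $\nu\le0$ on $\mathcal K$ and $\langle\nu,\pi\rangle=0$. As $(0,\pm e_i^*,v_i)\in\mathcal K$, we have

$$|\xi_i-\theta_i|\le-\langle v_i,z\rangle.\tag{4.1}$$

By Danskin's formula, a directional derivative of $f_0$ is the maximum of those of $G(\beta;\cdot)$ over $\beta\in B(t,\lambda)$. Put $\sigma_i:=\operatorname{sgn}\lambda_i$. The directions $(\pm1,0)$, $(0,\pm e_i^*)$ and $(1,-\sigma_ie_i^*)$ yield

$$b^-\le b\le b^+,\qquad|\theta_i|\le(b^+-\tau_i)_+,\tag{4.2}$$

$$\sigma_i\theta_i\ge\max\big\{(b^--\tau_i)_+,\ (b^+-\tau_i)_+-(b^+-b)\big\}\quad\text{if }\lambda_i\ne0.\tag{4.3}$$

To prove (i), note that $f(t,\lambda,v)\ge t_kt-t_k^2/2$, with equality at $(t_k,0,0)$. So $\omega_k$ lies in the graph. Near $\omega_k$ the numbers $b^\pm$ are close to $t_k$, and $\|\theta\|$ is small by (4.1). By (4.3), every $i$ with $\lambda_i\ne0$ and $\tau_i<b^+$ then has $\tau_i\in I_k$, and hence $\langle q_k,v_i\rangle=1$. The left derivative of $G(\cdot;t,\lambda)$ at $b^+$ is nonnegative. Since $q_k\ge0$ on $C$, we get
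$$b\le b^+\le t+\sum_{\tau_i<b^+}|\lambda_i|\le t+\sum_i|\lambda_i|\langle q_k,v_i\rangle\le t+\langle q_k,v\rangle.$$

Assertion (ii) follows from (4.2) and the Fenchel equality, because $f$ is nondecreasing in $t$.

To prove (iii), choose $i$ with $(\tau_i,v_i)=(b,\bar v)$ and $\lambda_i=0$, which is possible since $\lambda$ has countable support. For $s\ge0$ put
$$\pi'=(t,\lambda',v'):=\pi+s(0,\sigma e_i^*,\bar v)\in\mathcal K.$$
By (4.1) we have $\langle\nu,\pi'\rangle=0$, so $\nu$ is normal to $\mathcal K$ at $\pi'$. Given $b'\in B(t,\lambda')$ with $b'\ge b^+$, define
$$\theta'_j:=(\operatorname{sgn}\lambda'_j)(b'-\tau_j)_+\ \text{ if }\lambda'_j\ne0,\qquad\theta'_j:=\theta_j\ \text{ otherwise}.$$
By (4.2), the pair $(b',\theta')$ is a subgradient of $G(b';\cdot)$, and hence of $f_0$, at $(t,\lambda')$. There are two cases.

If $b<b^+$, take $s=0$ and $b'=b^+$. Then $\|\theta'-\theta\|\le b^+-b$ by (4.2) and (4.3), and we move a short way from $(b,\theta)$ toward $(b',\theta')$.

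If $b=b^+$, take $s>0$. Write $G:=G(\cdot;t,\lambda)$, so that the new objective is $G(\beta)+s(\beta-b)_+$. The function $G(\beta)+\beta^2/2$ is convex, and $b$ is an interior maximizer of $G$. Hence $G(b+s)\ge G(b)-s^2/2$, and the new maximum is at least $G(b)+s^2/2$. Every new maximizer $b'$ therefore satisfies $b'-b\ge s/2$. Upper semicontinuity gives $b'\to b^+=b$ as $s\downarrow0$. Again $\|\theta'-\theta\|\le b'-b$ by (4.2) and (4.3).

In both cases we obtain, for arbitrarily small $d>0$,
$$\zeta':=\zeta+(d,h,0)\in\partial f(\pi')\quad\text{with }h\in\ell_\infty(\Lambda),\ \|h\|\le d,\ 0\le s\le2d.$$

It remains to return from $\ell_\infty(\Lambda)$ to $c_0(\Lambda)$. For a finite set $E\subset\Lambda$ put $\zeta_E:=(b+d,(\xi+h)\mathbf 1_E,z)\in Z_1$. The conjugate $f^*$ on $Z_1^{**}$ is convex and invariant under sign changes of the coordinates in $\ell_\infty(\Lambda)$. Hence $\psi(\zeta_E)\le f^*(\zeta')$, and
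$$\psi(\zeta_E)+f(\pi')-\langle\pi',\zeta_E\rangle\le\sum_{j\notin E}|\lambda'_j|\,|\xi_j+h_j|.$$
The right-hand side tends to zero as $E$ increases. Also, $\|(\xi+h)\mathbf 1_E-\xi\|\le d$ for large $E$. By the Brøndsted–Rockafellar theorem, $(\zeta_E,\pi')$ lies within $d^2$ of $\operatorname{gph}\partial\psi$ when $E$ is large enough. $\triangle$

**Theorem 4.3 (failure of exactness in Asplund spaces).** *There exist WCG Asplund spaces $X$ and $Z$, a linear surjection $g=A\colon X\to Z$, and a convex Lipschitz function $\varphi$ for which* (1.1) *is not exact. There is also such an example with $\varphi$ the indicator of a closed convex set.*

**Proof.** Let $X$ and $Z$ be the $c_0$-sums of countably many copies of $\mathbb R\times c_0(\Lambda)\times X_0$ and of $Z_1$, respectively. Both are WCG and Asplund. Let $A$ act on each block as $\mathrm{Id}\times\mathrm{Id}\times A_0$. By Proposition 2.3, it suffices to treat the l.s.c. convex function
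$$\varphi\big((b^j,\xi^j,z^j)_{j\in\mathbb N}\big):=\sum_j\psi(b^j,4^j\xi^j,z^j).$$
A pair in $Z\times Z^*$ belongs to $\operatorname{gph}\partial\varphi$ if and only if each of its blocks belongs to the subdifferential graph of the corresponding summand.

Consider the graph point whose first $k$ blocks equal $\omega_k$ and whose other blocks vanish. These points tend to the origin because $kt_k\to0$. By Lemma 4.2(i), there is a regular normal at this point with blocks $2^{-j}((1,0,0),-(1,0,q_k))$ for $j\le k$ and zero blocks for $j>k$. Letting $k\to\infty$ gives $z^*\in\partial^2_N\varphi(0,0)(\bar q)$, where $z^*$ and $\bar q$ both have the blocks $(2^{-j},0,0)$.

Suppose that $z^*\in\partial^2_A\varphi(0,0)(\bar q)$. Take corresponding $\varepsilon_l$-normals $(z_l^*,-\bar q-A^{**}w_l)$ with $\|z_l^*\|\le R$, and fix $j$ such that $4^{-j}R\le2^{-j}/4$. We work in the $j$th block. Let $(b_l,\xi_l,z_l)$ be the primal part of the base point, $b_l^*$ the first coordinate of $z_l^*$, and $(\alpha_l,\rho_l,r_l)$ the block of $\bar q+A^{**}w_l$. Then
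$$b_l\to0,\qquad b_l^*\to2^{-j},\qquad\alpha_l\to2^{-j},$$
and $(r_l)$ is liftable for $A_0$.

If $b_l=0$, then Lemma 4.2(ii) gives $\alpha_l\le\varepsilon_l$. So $b_l>0$ for large $l$, and after passing to a subsequence the integers $k_l:=k(b_l)$ increase strictly.

Let $\bar v\in V_{k_l}$ satisfy $\langle\bar v,z_l\rangle=0$. Apply Lemma 4.2(iii), choosing the sign so that $\sigma\langle\rho_l,e_i^*\rangle\le0$. In the rescaled block, the increments are $(d_n,4^{-j}h_n,0)$ and $s_n(0,4^j\sigma e_i^*,\bar v)$, up to $o(d_n)$. The definition of $\varepsilon_l$-normals yields
$$b_l^*-4^{-j}R\le2\max\{\langle r_l,\bar v\rangle,0\}+(8+2\cdot4^j)\,\varepsilon_l.$$
Thus $\langle r_l,\bar v\rangle\ge2^{-j}/4$ for all large $l$ and all such $\bar v$. This contradicts Lemma 4.1. $\triangle$

In particular, the weak\* closed subspace $A^*Z^*$ of the dual of an Asplund space need not be weak\* extensible. Moreover, the equality statements in [14, Theorems 4.2 and 4.3] become false if their assumptions on bidual balls are deleted. The situation is different for outer functions with Lipschitz gradients.

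**Theorem 4.4 (exactness for $\mathcal C^{1,1}$ outer functions).** *Assume* (H). *If $X$ is WCG and Asplund and $\varphi$ is $\mathcal C^{1,1}$ around $\bar z$, then* (1.1) *is exact.*

**Proof.** The quotient $Z$ is also WCG and Asplund. Let $z^*\in\partial^2_N\varphi(\bar z,\bar p)(q)$. Since $\nabla\varphi$ is Lipschitz, there are $z_k^*\in\widehat\partial_{\varepsilon_k}\langle q_k,\nabla\varphi\rangle(z_k)$ with $\varepsilon_k\to0$, $z_k\to\bar z$, and $(z_k^*,q_k)\xrightarrow{w^*}(z^*,q)$. Put $R:=\sup_k\|q_k-q\|$ and consider the bounded set
$$S:=\big\{(\|z-\bar z\|,r,v)\ \big|\ z\in U,\ r\in Z,\ \|r\|\le R,\ v\in\widehat\partial_0\langle q+r,\nabla\varphi\rangle(z)\big\},$$
where $U$ is an open ball around $\bar z$ on which $\nabla\varphi$ is Lipschitz. We claim that $(0,0,z^*)$ lies in the closure of $S$ in $\mathbb R\times(Z,w)\times(Z^*,w^*)$.

Fix a finite-dimensional subspace $E\subset Z$, a finite set $P\subset Z^*$, and a small $\delta>0$. Choose $k$ such that $\varepsilon_k$, $\|z_k-\bar z\|$, $\|(z_k^*-z^*)|_E\|$ and $\max_{p\in P}|\langle q_k-q,p\rangle|$ are all less than $\delta$. The function
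$$h\mapsto\langle q_k,\nabla\varphi(z_k+h)\rangle-\langle z_k^*,h\rangle+2\delta\|h\|$$
has the origin as its unique minimizer on some closed ball $D\subset E$ of radius less than $\delta$. By Goldstine's theorem, $q_k-q$ can be approximated uniformly on the compact set $P\cup\nabla\varphi(z_k+D)$ by elements $r\in Z$ with $\|r\|\le R$. For a good enough approximation we have $|\langle p,r\rangle|<\delta$ on $P$, and the function above, with $q+r$ in place of $q_k$, has a minimizer in the relative interior of $D$.

Apply the fuzzy sum rule [13, Theorem 2.33] to the Lipschitz first term and to the sum of the other terms and $\delta_E$. It gives $z$ with $\|z-\bar z\|<3\delta$ and $v\in\widehat\partial_0\langle q+r,\nabla\varphi\rangle(z)$ with $\|(v-z_k^*)|_E\|\le3\delta$. This proves the claim.

Since $Z$ is WCG, there are a reflexive space $W$ and an operator $T\colon W\to Z$ with dense range. Then $T^*$ is a weak\*-to-weak homeomorphism on bounded sets, so we may view $S$ in the Asplund space $\mathbb R\times Z\times W^*$ with its weak topology. By Kaplansky's theorem, a point in the weak closure of $S$ lies in the weak closure of a countable subset. Bounded separable subsets of Asplund spaces are weakly metrizable. Hence some *sequence* in $S$ converges to $(0,0,z^*)$.

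This gives an asymptotically normal sequence $(v_k,-q-r_k)$ with $v_k\xrightarrow{w^*}z^*$ and $(r_k)$ weakly null in $Z$. By Lemma 3.2, $z^*\in\partial^2_A\varphi(\bar z,\bar p)(q)$. $\triangle$

## 5 Necessity of Weak\* Extensibility

To detect an arbitrary nonliftable sequence in $Z^{**}$, we show that subdifferential graphs in infinite dimensions can be prescribed locally with great freedom. The use of weak\* null sequences of increasing size comes from Fitzpatrick's example of a nonclosed normal cone; see [1] and [13, Example 1.7]. For results prescribing individual subdifferential values in finite dimensions, see [3].

Let $\dim Z=\infty$. Fix a unit vector $a\in Z$ and $a^*\in Z^*$ with $\|a^*\|=\langle a^*,a\rangle=3$, and put $H:=\ker a^*$.

**Lemma 5.1 (functions with prescribed subdifferential graphs).** *For $n\in\mathbb N$, let $D_n\subset H$ be closed, and let $P_n\colon D_n\rightrightarrows\mathbb B\subset Z^*$ have nonempty, convex, weak\* compact values. Suppose that whenever $z_i\to z$ in $D_n$, the set $P_n(z)$ consists exactly of the limits of weak\* convergent sequences $p_i\in P_n(z_i)$. Then there is a continuous function $\varphi\colon Z\to\mathbb R$ with*
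$$\operatorname{gph}\partial\varphi\cap(Z\times\mathbb B)=\bigcup_n\operatorname{gph}P_n.$$
*Redefining $\varphi$ to be $\infty$ on a set $R\subset H$ removes from this union exactly the points lying over $R$.*

**Proof.** By (F3), there is a weak\* null sequence of unit vectors $u_i^*$. Subtracting small multiples of $a^*$ and normalizing, we may assume that $\langle u_i^*,a\rangle=0$. Put $m_i:=i+5$, and let $n(i)\le i$ take every value infinitely often. Let $E_i$ be a maximal $2^{-i}$-separated subset of $D_{n(i)}$.

For $z\in E_i$, let $U_{i,z}$ be the open ball with center $z+2^{-i}a$ and radius $2^{-i-3}$. These balls have disjoint closures and form a locally finite family in $Z\setminus H$. With each ball we associate the convex weak\* compact sets
$$C_1:=[a^*,a^*+m_iu_i^*],\qquad C_2:=3\mathbb B+m_iu_i^*,\qquad C_3:=P_{n(i)}(z)+[m_{n(i)},m_i]\,u_i^*.$$
All their elements have norm at least $3$.

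We start from the linear function $a^*$ and modify it in each ball by the following step. Suppose that the current function is affine, with gradient $b$, on an open ball centered at $z_0$. Let $C'\ni b$ be convex and weak\* compact. Add the function
$$\min\big\{\sigma_{C'-b}(\cdot-z_0),\ 2^{-i}(r-\|\cdot-z_0\|)_+\big\},$$
where $\sigma$ denotes the support function and $r>0$ is less than the radius. On this ball, an increment $h$ raises the new function by at most $\sigma_{C'}(h)+2^{-i}\|h\|$. So its $\varepsilon$-subgradients there lie in $C'+(2^{-i}+\varepsilon)\mathbb B$. Near $z_0$ it equals $\sigma_{C'}(\cdot-z_0)$ plus a constant, so all elements of $C'$ are $0$-subgradients at $z_0$. If $C'=[b,b']$, it is affine with gradient $b'$ on some smaller ball.

In $U_{i,z}$ we perform this step three times: with $C_1$, then with a segment in $C_2$ joining $a^*+m_iu_i^*$ to a point of $C_3$, and finally with $C_3$. The resulting function $\varphi$ differs from $a^*$ by at most $3\cdot2^{-i}$ on $U_{i,z}$, so it is continuous. Off $H$ it has no basic subgradients in $\mathbb B$.

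Let $z\in H$ and $p\in\partial\varphi(z)\cap\mathbb B$, and take defining sequences $p_l\in\widehat\partial_{\varepsilon_l}\varphi(z_l)$. If $z_l$ lies outside all the balls, the direction $-a$ gives $\langle p_l,a\rangle\ge3-\varepsilon_l$. Since $\langle p,a\rangle\le1$, we eventually have $z_l\in U_{i_l,z'_l}$, where $i_l\to\infty$ and $z'_l\to z$. Thus $p_l$ is within $o(1)$ of the associated set $C_1\cup C_2\cup C_3$. The set $C_1$ is excluded by evaluation at $a$, and $C_2$ by the boundedness of $(p_l)$. Hence
$$p_l=p_l'+\mu_lu^*_{i_l}+o(1),\qquad p_l'\in P_{n(i_l)}(z_l'),\quad\mu_l\ge m_{n(i_l)}.$$
The sequence $(\mu_l)$ is bounded. So $n(i_l)$ has a constant value $n$ along a subsequence, and $p_l'\xrightarrow{w^*}p$. It follows that $z\in D_n$ and $p\in P_n(z)$.

Conversely, let $p\in P_n(z)$. Along the indices with $n(i)=n$, choose $z_i'\in E_i$ tending to $z$, and $p_i'\in P_n(z_i')$ tending weak\* to $p$. Then $p_i'+m_nu_i^*$ is a $0$-subgradient at a point of $U_{i,z_i'}$, so $p\in\partial\varphi(z)$.

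After redefining $\varphi$ on $R$, these arguments apply unchanged at all points outside $R$. $\triangle$

**Theorem 5.2 (characterization of exactness for all outer functions).** *Let $g$ be as in* (H), *and suppose that $Z$ either does not contain $\ell_1$ or is separable. Then* (1.1) *is exact for all $\varphi\colon Z\to\overline{\mathbb R}$ and all $\bar p\in\partial\varphi(\bar z)$ if and only if $A^*Z^*$ is weak\* extensible in $X^*$. If $Z$ does not contain $\ell_1$, it suffices to test continuous functions.*

**Proof.** Sufficiency is [14, Theorem 3.2]. For necessity, assume that $\bar z=0$, and let $(q_k)$ be a weak\* null sequence in the unit ball of $Z^{**}$ with no liftable subsequence. Then $\dim Z=\infty$. Choose unit vectors $e\in H$ and $e^*\in Z^*$ with $\langle e^*,e\rangle=1$. We construct $\varphi$ with

$$\operatorname{gph}\partial\varphi\cap(Z\times\mathbb B)=\{(0,0)\}\cup\bigcup_k\big(\{(t_ke,0)\}\cup\Omega_k\big),\tag{5.1}$$

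where the sets $\Omega_k$ have three properties.

- **(a)** If $(z,p)\in\Omega_k$, then $\langle e^*,z\rangle\in I_k$ and $\langle q_k,p\rangle>\langle e^*,z\rangle-t_k$.
- **(b)** If $(z,p)\in\Omega_k$, then $(z+se,p)\in\Omega_k$ for arbitrarily small $s>0$.
- **(c)** The norm closure of $\Omega_k$ contains every $(te,p)$ with $t\in I_k$, $p\in\mathbb B$ and $\langle q_k,p\rangle>t-t_k$.

Suppose first that $Z$ does not contain $\ell_1$, and let $\kappa$ be its density character. Fix $k$ and $m\in\mathbb N$. Using (F4), exhaust $\mathbb B$ by transfinitely removing, from what remains, weak\* open slices on which $q_k$ oscillates by less than $1/m$. There are at most $\kappa$ steps, since $(\mathbb B,w^*)$ has a base of cardinality $\kappa$. Each slice is a countable union of nonempty convex weak\* compact sets. Collect all these sets, for all $m$, into a family $\mathcal C_k$.

By Riesz's lemma, there is a $\frac12$-separated family $(h_C)_{C\in\mathcal C_k}$ in the unit ball of $H\cap\ker e^*$. For $j\in\mathbb N$ and rational $t\in I_k$, consider the mapping
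$$te+h_C/j\mapsto C,\qquad\text{defined for those }C\in\mathcal C_k\text{ with }\inf_Cq_k>t-t_k.$$
Let $\Omega_k$ be the union of the graphs of these mappings. It satisfies (a)–(c). There are countably many mappings, and their domains are uniformly discrete. Adding the single points in (5.1), we obtain a continuous $\varphi$ from Lemma 5.1.

Suppose next that $Z$ is separable. Take a Cantor set $\Delta\subset[1,2]$, a continuous surjection $\pi\colon\Delta\to(\mathbb B,w^*)$, and a nonzero $h\in H\cap\ker e^*$. Apply Lemma 5.1 to the single points in (5.1) and to the mappings
$$te+3^{-j}sh\mapsto\{\pi(s)\},\quad s\in\Delta,$$
where $j,k\in\mathbb N$ and $t\in I_k$ is rational. Their domains are pairwise disjoint. Redefine $\varphi$ to be $\infty$ at those points where $\langle q_k,\pi(s)\rangle\le t-t_k$. This again gives (5.1) with (a)–(c).

By (a), the pair $(e^*,-q_k)$ is a regular normal to the graph at $(t_ke,0)$. Hence $e^*\in\partial^2_N\varphi(0,0)(0)$.

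Now let $(z^*,-r)$ be an $\varepsilon$-normal at a point of (5.1). If this point lies in some $\Omega_k$, then $\langle z^*,e\rangle\le\varepsilon$ by (b). The same holds at the origin, because of the points $(t_ke,0)$. If the point is $(t_ke,0)$, we use (c): the closure of the graph contains $(t_ke+\langle q_k,v\rangle e,v)$ for all small $v\in Z^*$. Therefore
$$\|r-\langle z^*,e\rangle q_k\|\le2\varepsilon.$$

Consequently, if $(z_i^*,-r_i)$ is asymptotically normal at the origin and $z_i^*\xrightarrow{w^*}e^*$, then $r_i=q_{k_i}+o(1)$ with $k_i\to\infty$. Such a sequence is not liftable. Thus $e^*\notin\partial^2_A\varphi(0,0)(0)$, and Proposition 2.2 completes the proof. $\triangle$

## 6 Concluding Remarks

For separable $X$, the question of when (1.1) is exact for all outer functions is now settled: by Theorem 3.3 for the space, and by Theorem 5.2 for each surjective derivative. Where exactness fails, Proposition 2.2 provides the correct formula.

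Several questions remain open. We have not proved the necessity of weak\* extensibility when $Z$ is nonseparable and contains $\ell_1$. When $Z$ is separable and contains $\ell_1$, the function in Theorem 5.2 need not be l.s.c. We do not know whether convex functions alone force weak\* extensibility when $Z$ is not reflexive. Finally, it would be interesting to describe the nonseparable spaces on which (1.1) is always exact. By Theorem 4.3, this class does not include all WCG Asplund spaces.

## References

[1] J. M. Borwein and S. Fitzpatrick, Weak\* sequential compactness and bornological limit derivatives, *J. Convex Anal.* **2** (1995), 59–67.

[2] J. M. F. Castillo, M. González and P. L. Papini, On weak\*-extensible Banach spaces, *Nonlinear Anal.* **75** (2012), 4936–4941.

[3] A. Daniilidis, R. Deville and S. Tapia-García, All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function, arXiv:2405.09206 (2024).

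[4] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[5] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[6] H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684 (2026).

[7] W. B. Johnson and J. Lindenstrauss, Some remarks on weakly compactly generated Banach spaces, *Israel J. Math.* **17** (1974), 219–230.

[8] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

[9] R. H. Lohman, A note on Banach spaces containing $l_1$, *Canad. Math. Bull.* **19** (1976), 365–367.

[10] G. Martínez-Cervantes and J. Rodríguez, On weak\*-extensible subspaces of Banach spaces, arXiv:2103.03590 (2021).

[11] B. S. Mordukhovich, Sensitivity analysis in nonsmooth optimization, in *Theoretical Aspects of Industrial Design*, D. A. Field and V. Komkov, eds., SIAM, Philadelphia, 1992, pp. 32–46.

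[12] B. S. Mordukhovich, Calculus of second-order subdifferentials in infinite dimensions, *Control Cybernet.* **31** (2002), 557–573.

[13] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[14] B. S. Mordukhovich, N. M. Nam and N. T. Y. Nhi, Partial second-order subdifferentials in variational analysis and optimization, *Numer. Funct. Anal. Optim.* **35** (2014), 1113–1151. Statement numbers refer to the 2012 preprint.

[15] B. S. Mordukhovich and R. T. Rockafellar, Second-order subdifferential calculus with applications to tilt stability in optimization, *SIAM J. Optim.* **22** (2012), 953–986.

[16] B. S. Mordukhovich and B. Wang, Restrictive metric regularity and generalized differential calculus in Banach spaces, *Int. J. Math. Math. Sci.* **2004**, no. 50, 2653–2680.

[17] E. Saab and P. Saab, A dual geometric characterization of Banach spaces not containing $l_1$, *Pacific J. Math.* **105** (1983), 415–425.

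[18] B. Wang, Y. Zhao and W. Qian, On the weak-star extensibility, *Nonlinear Anal.* **74** (2011), 2109–2115.

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
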